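# Entropy-Induced Order in Cross-Bin Contrastive Learning with Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The GRAIN method for noisy-label regression arranges features by attracting adjacent label bins and repelling more distant ones under an unbalanced optimal transport (UOT) cost. This cost contains a transport term, marginal penalties of weight $\gamma$, and an entropic penalty of weight $\gamma'$. We ask which ingredient puts the bins in order, and show that the entropic penalty is essential. If $\gamma'/\gamma$ exceeds an absolute constant and there are at least eleven bins, every global minimizer of the default regularizer consists of point masses on a line, in label order. If $\gamma'=0$, the infimum is exactly a completely positive program. The transport cost between adjacent bins then vanishes along every minimizing sequence, and a bounded number of widely separated feature vectors suffices for any number of bins. We compute the optimal value per bin through a sharp inequality for nonnegative sequences. For $\gamma'\le\gamma/15$ and many bins, three feature vectors reused cyclically still outperform every ordered line of points.

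## 1 Introduction

Deep regression benefits from representations in which nearby labels receive nearby features. Under label noise, individual pairs of samples are unreliable guides to this structure. Guo, Wang and Yi [1] therefore group samples into label bins and compare the feature *distributions* of the bins. Their regularizer, the coarse-grained part of GRAIN, attracts adjacent bins and repels second neighbors under an entropic UOT cost.

The authors describe this regularizer as order-preserving and leave its analysis open. The natural explanation for order is the transport term, since it alone sees distances between features. The entropic term is usually regarded as a numerical device, and [1] assigns it no geometric role. This raises a question: *does transport order the bins, or does the order depend on the entropy?*

We answer it by optimizing over all feature distributions. In the *entropic regime*, each bin collapses to a point, and the points lie on a line in label order. In the *entropy-free regime*, this configuration is strictly suboptimal. It is better to split each bin among widely separated atoms and let adjacent bins share some of them. Nothing is then transported, and the arrangement of the atoms is immaterial.

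Both regimes come from the way samples in different bins are coupled. Without entropy, the optimal plans can be glued along the chain, and complete positivity of the Gaussian kernel shows that shared atoms do at least as well as transport. Sharing atoms, however, makes the coupled samples strongly dependent. The entropic term charges for this dependence, which leaves spatial proximity as the cheapest way to make adjacent bins similar.

## 2 Related Work

**Optimal Feature Geometry.** Within-class collapse [2] is commonly studied by treating features as free variables [3]. It is optimal for supervised contrastive learning [4] and, under balance assumptions, for a multi-marginal inverse transport loss [5]. For ordered labels, Zha et al. [6] obtain ordered similarities from a ranking loss, Ma et al. [7] prove collapse onto an ordered line in cumulative link models, and Omar and Gal [8] establish per-anchor monotonicity of several contrastive losses. These results concern losses on individual samples. We treat a loss between class distributions, for which collapse holds in one regime and fails in another.

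**Unbalanced Transport and Entropic Bias.** At $\gamma'=0$, our cost is the squared Gaussian Hellinger–Kantorovich distance of Liero, Mielke and Savaré [9], whose homogeneous formulation and gluing method we use. Janati et al. [10] give the closed form for Gaussians. Entropic transport is known to shrink fitted measures and barycenters [11, 12], an effect usually treated as a bias to remove. Here that effect creates the desired order.

**Frustrated Chains and Complete Positivity.** For unit vectors with a cosine discrepancy, the regularizer is the classical frustrated ferromagnetic chain, whose ground states rotate at constant speed [13]. We borrow the decomposition into triples from that literature. Sengupta et al. [14] connect completely positive programs with localized receptive fields, and Hildebrand [15] studies copositive matrices whose zeros have consecutive supports. In those works, nonnegativity is part of the problem. Our features have no sign constraint, and complete positivity arises from the transport cost.

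## 3 Preliminaries

A *configuration* is a tuple $\mathbf P=(P_1,\ldots,P_K)$ of probability measures on $\mathbb R^d$, one per bin, with $K\ge6$ and $d\ge1$. For $\gamma>0$ and $\gamma'\ge0$, let

$$
\mathrm{UOT}(P,Q)\triangleq\min_{\Pi\ge0}\int\|x-y\|^2d\Pi+\gamma\,\mathrm{KL}(\Pi_1\|P)+\gamma\,\mathrm{KL}(\Pi_2\|Q)+\gamma'\,\mathrm{KL}(\Pi\|P\otimes Q).\tag{1}
$$

Here $\Pi$ is a finite measure with marginals $\Pi_1,\Pi_2$, and $\mathrm{KL}(\nu\|\nu')=\int\log\frac{d\nu}{d\nu'}d\nu-\int d\nu+\int d\nu'$. The quadratic cost is the one underlying the Gaussian approximation in [1].

Define the *entropy fraction* $\varepsilon\triangleq\gamma'/(2\gamma+\gamma')$. By rescaling the features and the cost, we assume $2\gamma+\gamma'=1$. We call $A_\varepsilon\triangleq1-\mathrm{UOT}$ the *affinity*. For every $\varepsilon$,

$$A_\varepsilon(\delta_x,\delta_y)=\kappa(x-y),\qquad\kappa(u)\triangleq e^{-\|u\|^2}.$$

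We use the default neighborhood radius $R=1$ of [1] and write $\rho\triangleq\lambda_{\rm neg}/\lambda_{\rm pos}>0$, whose default is $1/2$. The regularizer $\Re_{\rm pos}+\rho\Re_{\rm neg}$ of [1] then equals $1-\rho-F_\varepsilon(\mathbf P)/K$, with the *score*

$$
F_\varepsilon(\mathbf P)\triangleq\sum_{k=1}^{K-1}a_kA_\varepsilon(P_k,P_{k+1})-\rho\sum_{k=1}^{K-2}b_kA_\varepsilon(P_k,P_{k+2}).\tag{2}
$$

The end weights $a_1,a_{K-1},b_1,b_2,b_{K-3},b_{K-2}$ equal $3/2$ and all others equal $1$, so that $\sum a_k=\sum b_k=K$. Minimizing the regularizer means maximizing the score. Let $F^*_\varepsilon$ be its supremum, and let $F^{\rm pt}$ be its supremum over point masses, which does not depend on $\varepsilon$.

An *ordered chain* is a configuration of distinct point masses on a line, arranged in the order $1,\ldots,K$.

## 4 Optimal Geometry: Two Regimes of the Cross-Bin Regularizer

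Section 4.1 shows that sufficient entropy forces an ordered chain. Section 4.2 shows that transport disappears without entropy and computes the resulting optimum. Section 4.3 shows that ordered chains remain suboptimal for small positive entropy and under the Gaussian approximation. Proofs are given in Appendix A.

### 4.1 Entropic Regime: Collapse onto an Ordered Line

For $\rho>1/4$, let

$$s_0\triangleq\sqrt{\tfrac13\log(4\rho)},\qquad\Lambda_{\rm line}\triangleq\tfrac34(4\rho)^{-1/3}.$$

An ordered chain with constant spacing $s_0$ has score $K\Lambda_{\rm line}$.

**Theorem 4.1.**

(i) *Let $1/4<\rho<27/32$, and suppose that $p=1/\varepsilon$ satisfies $(4\rho)^{p/3}<2-p/2$. For $\rho=1/2$, this holds whenever $\gamma'\ge7\gamma$. Then all probability measures $P,P',P''$ satisfy*

$$\tfrac12A_\varepsilon(P,P')+\tfrac12A_\varepsilon(P',P'')-\rho A_\varepsilon(P,P'')\le\Lambda_{\rm line},\tag{3}$$

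*with equality exactly for ordered chains of spacing $s_0$. Consequently, $K\Lambda_{\rm line}\le F^{\rm pt}\le F_\varepsilon^*\le K\Lambda_{\rm line}+1$.*

(ii) *Let $\rho=1/2$. There is an absolute constant $\mathscr C$ such that, for all $\gamma'\ge\mathscr C\gamma$, $K\ge11$ and $d\ge1$, the regularizer attains its minimum and every minimizer is an ordered chain.*

Part (i) gives an explicit entropy level above which the line is optimal up to end effects. Part (ii) accounts for the end weights and gives exact global order, although each bin interacts with at most four others.

**Remark 4.2.** Point masses are both empirical measures and degenerate Gaussians. Theorem 4.1 therefore holds for bins of any fixed sizes, and also when each bin is replaced by the Gaussian with the same mean and covariance. The constant $27/32$ cannot be increased: beyond it, distant pairs of coincident bins earn $1/2>\Lambda_{\rm line}$ per triple.

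### 4.2 Entropy-Free Regime: Shared Atoms Replace Transport

#### 4.2.1 Completely Positive Reformulation

Let $\mathcal{CP}$ be the cone of $K\times K$ *completely positive* matrices, that is, finite sums of matrices $vv^\top$ with $v\ge0$ entrywise. Define the symmetric matrix $W$ by

$$v^\top Wv=\sum_ka_kv_kv_{k+1}-\rho\sum_kb_kv_kv_{k+2}.$$

A *code with $N$ letters* is a tuple of probability vectors $\mu_1,\ldots,\mu_K$ on $\{1,\ldots,N\}$. Given any distinct points $z_1,\ldots,z_N\in\mathbb R^d$, it defines configurations $P_k=\sum_i\mu_k(i)\delta_{\ell z_i}$. The score of the code is the limit of their scores as $\ell\to\infty$. By Lemma A.1, this limit exists and does not depend on the points.

**Theorem 4.3.** *Let $\gamma'=0$.*

(i) *In every dimension, $F_0^*=\max\{\langle W,G\rangle:G\in\mathcal{CP},\ G_{kk}=1\text{ for all }k\}$.*

(ii) *Along every sequence of configurations whose scores tend to $F_0^*$, the optimal plans $\Pi^{(k)}$ between adjacent bins satisfy*
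$$\sum_{k=1}^{K-1}\int\|x-y\|^2\,d\Pi^{(k)}\longrightarrow0.$$

(iii) *For $\rho>1/4$, there is $N(\rho)<\infty$ such that, for every $K$, some code with $N(\rho)$ letters has score exactly $F_0^*$.*

Thus a fixed number of widely separated feature vectors, in any arrangement, serves arbitrarily many bins optimally. The failure of collapse extends to other losses.

**Proposition 4.4.** *Let $\Psi$ be a continuous function on $[0,1]^{\binom K2}$ with no local minimum in the open cube. No configuration of $K$ distinct point masses minimizes $\Psi\big((A_0(P_k,P_l))_{k<l}\big)$.*

This covers the entropy-free GRAIN regularizer for every radius $R$. It also covers any continuous loss that strictly penalizes the affinity of at least one pair.

#### 4.2.2 Optimal Codes

For $m\ge5$, let $\rho_m\triangleq1/\{4\cos(\pi/m)\cos(2\pi/m)\}$, and set $\rho_4\triangleq\infty$. These numbers decrease to $1/4$.

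**Theorem 4.5.** *Let $\rho>1/4$, and define $n\ge2$ by $\rho_{n+3}\le\rho<\rho_{n+2}$. There is $\theta\in[0,1)$ for which the two smallest positive zeros $\alpha<\beta$ of*
$$\phi\mapsto\cos\tfrac{(n+3)\phi}{2}+\theta\cos\tfrac{(n+1)\phi}{2}$$
*satisfy $\cos\alpha+\cos\beta=1/(2\rho)$. Let $\Lambda_{\rm code}\triangleq\rho(1+2\cos\alpha\cos\beta)$.*

(i) *Every finitely supported sequence $v\ge0$ on $\mathbb Z$ satisfies*
$$\sum_jv_jv_{j+1}-\rho\sum_jv_jv_{j+2}\le\Lambda_{\rm code}\sum_jv_j^2.\tag{4}$$
*Equality holds for a sequence $w\ge0$ supported on exactly $n$ consecutive sites. If $\rho\ne\rho_{n+3}$, this is the only extremizer with interval support, up to translation and scaling.*

(ii) *We have $K\Lambda_{\rm code}\le F_0^*\le K\Lambda_{\rm code}+1$. The lower bound is the score of a code with $n+2$ letters and period $n+2$.*

Each occurrence of a letter in this code spans $n$ consecutive bins. The width increases by one whenever $\rho$ falls below a value $\rho_m$. At $\rho=1/2$,

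$$n=4,\qquad w\propto(1,\,1+\sqrt2,\,1+\sqrt2,\,1),\qquad\Lambda_{\rm code}=\frac{1+\sqrt2}{4}>\Lambda_{\rm line}=3\cdot2^{-7/3}.$$

### 4.3 Persistence: Small Entropy and Gaussian Approximation

**Proposition 4.6.** *Let $\rho=1/2$. In each case below, some configuration of the stated type scores strictly more than $F^{\rm pt}$.*

(i) *For $\gamma'\le\gamma/15$ and $K$ sufficiently large: a configuration on three points with $P_{k+6}=P_k$.*

(ii) *For $d\ge2$, any $K\ge11$, and $\varepsilon$ sufficiently small depending on $K$: Gaussians with means on a circular arc.*

(iii) *For $d\ge2$, $\varepsilon$ sufficiently small, and $K$ sufficiently large: Gaussians with $P_{k+12}=P_k$.*

Under the Gaussian approximation, the best straight chain is therefore improved by spreading the bins and bending the line. For many bins, it even loses to a ring that identifies distant labels.

## 5 Worked Examples

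Table 1 compares these geometries at $\rho=1/2$. The entries are evaluations of closed formulas. The three-letter code is periodic. With $c=\cos^2(\pi/8)$ and $\bar c=1-c$, one period is

$$(c,\bar c,0),\ (\bar c,c,0),\ (0,c,\bar c),\ (0,\bar c,c),\ (\bar c,0,c),\ (c,0,\bar c).\tag{5}$$

**Table 1:** Score per bin as $K\to\infty$. Bold values are optimal over all configurations.

| Configuration | Entropy | Score per bin ↑ |
|---|---|---|
| Ordered chain | $\gamma'=0$ | 0.5953 |
| Ring of twelve Gaussians | $\gamma'=0$ | 0.5972 |
| Three-letter code | $\gamma'=0$ | **0.6036** |
| Three-letter code | $\gamma'=\gamma/15$ | 0.5955 |
| Ordered chain | $\gamma'\ge7\gamma$ | **0.5953** |

## 6 Conclusion

The entropic weight in a cross-bin UOT regularizer determines its optimal geometry. With enough entropy, the default regularizer enforces within-bin collapse, collinearity and label order. Without entropy, it reduces to a completely positive program whose solutions need no transport. The ratio $\gamma'/\gamma$ should accordingly be treated as a modeling parameter. Appendix B discusses the limits of the analysis.

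---

## Appendix A: Technical Details

**Notations.** We write $[K]=\{1,\ldots,K\}$ and $g(s)=se^{-s^2}$. The Bhattacharyya coefficient is $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. A symmetric matrix $S$ is *copositive* if $v^\top Sv\ge0$ for all $v\ge0$. The cone $\mathcal{CP}$ is closed, and its dual is the copositive cone.

If $S$ is copositive and $v\ge0$ satisfies $v^\top Sv=0$, the first- and second-order conditions for a minimum give

$$(Sv)_i=0\ \text{ for }i\in\operatorname{supp}v,\qquad S\text{ is positive semidefinite on }\operatorname{supp}v.\tag{A.1}$$

### A.1 Preliminaries

**Lemma A.1.** *Let $H_\varepsilon(\nu)$ denote the objective in (1) at a probability measure $\nu$.*

(i) *The minimum in (1) is attained. The affinity equals $\exp(-\min_\nu H_\varepsilon(\nu))$, which is also the mass of any optimal plan.*

(ii) *If $\varepsilon>0$, $X\sim P$ and $X'\sim Q$ are independent, and $Y=\kappa(X-X')$, then $\mathbb EY\le A_\varepsilon(P,Q)\le\|Y\|_{L^{1/\varepsilon}}$.*

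(iii) *Let $P^\ell$ be the image of $P$ under $x\mapsto\ell x$. As $\ell\to\infty$, we have $A_0(P^\ell,Q^\ell)\to\mathrm{BC}(P,Q)$. For finitely supported measures, $A_\varepsilon(P^\ell,Q^\ell)\to\sum_z\{P(z)Q(z)\}^{(1+\varepsilon)/2}$.*

(iv) *$A_\varepsilon(P,Q)\to A_0(P,Q)$ as $\varepsilon\to0$.*

*Proof.* (i) The functional $H_\varepsilon$ is weakly lower semicontinuous and not identically infinite. Its sublevel sets are tight, since the marginals have bounded relative entropy. It therefore has a minimizer. The objective at $m\nu$ is $mH_\varepsilon(\nu)+m\log m-m+1$. This is minimized at $m=e^{-H_\varepsilon(\nu)}$, with value $1-m$.

(ii) By the chain rule,
$$\mathrm{KL}(\nu\|P\otimes Q)=\mathrm{KL}(\nu_1\|P)+\mathrm{KL}(\nu_2\|Q)+\mathrm{KL}(\nu\|\nu_1\otimes\nu_2).$$
The sum of the three penalties in $H_\varepsilon$ thus lies between $\varepsilon\,\mathrm{KL}(\nu\|P\otimes Q)$ and $\mathrm{KL}(\nu\|P\otimes Q)$. Apply the Gibbs variational formula to each bound.

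(iii) Dilation multiplies only the transport term, by $\ell^2$. By tightness and lower semicontinuity, $\min H_\varepsilon$ increases to the infimum over plans on the diagonal. For such a plan with marginal $\omega$, the objective is $\int\log(d\omega/\sqrt{dP\,dQ})\,d\omega$ in the first case. In the second, it is $\sum_z\omega(z)\log[\omega(z)/\{P(z)Q(z)\}^{(1+\varepsilon)/2}]$. The Gibbs formula gives both limits.

(iv) The chain rule gives $H_\varepsilon\ge H_0$. Conversely, condition an $H_0$-optimal plan on a large bounded set, which changes $H_0$ arbitrarily little by dominated convergence. Call the result $\nu$. On each product $C\times C'$ of cubes from a fine grid, replace $\nu$ by $\nu(C\times C')\,\nu_1(\cdot|C)\otimes\nu_2(\cdot|C')$. This preserves the marginals, changes the transport term arbitrarily little, and makes $\mathrm{KL}(\nu\|\nu_1\otimes\nu_2)$ finite. For the resulting plan, $H_\varepsilon\to H_0$. ∎

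A *lift* of $P$ on a measure space $(\Omega,\mathfrak m)$ is a pair $(r,X)$ with $r\ge0$ and $X_\#(r^2\mathfrak m)=P$. The next lemma is a form of the homogeneous formulation in [9]. We include a proof for completeness.

**Lemma A.2.** *Let $\varepsilon=0$.*

(i) *Any lifts $(r,X)$ of $P$ and $(r',X')$ of $Q$ on a common space satisfy $\int rr'\kappa(X-X')\,d\mathfrak m\le A_0(P,Q)$.*

(ii) *Let $\Pi$ be optimal, with marginals $\sigma P$ and $\sigma'Q$. Then $\sigma>0$ $P$-a.e., $\sigma'>0$ $Q$-a.e., and $\sigma(x)\sigma'(y)=\kappa(x-y)^2$ $\Pi$-a.e.*

*Proof.* (i) Take $\Pi=(X,X')_\#(rr'\kappa\,\mathfrak m)$, of mass $m$. By data processing, its cost is at most
$$\int rr'\kappa\Big\{-\log\kappa+\tfrac12\log\frac{r'\kappa}{r}+\tfrac12\log\frac{r\kappa}{r'}\Big\}d\mathfrak m-m+1=1-m.$$

(ii) Suppose that $\sigma$ vanishes on a bounded set $C$ with $P(C)>0$. Choose a bounded set $C'$ with $Q(C')>0$ on which $\sigma'$ is bounded. Adding $\eta\,P(\cdot|C)\otimes Q(\cdot|C')$ to $\Pi$ changes the cost by at most $\frac12\eta\log\eta+O(\eta)$, which is negative for small $\eta$. Hence $\sigma>0$, and likewise $\sigma'>0$.

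Put $h=\kappa/\sqrt{\sigma\sigma'}$. Evaluating (1) gives $A_0=\int(1+\log h)\,d\Pi$. Part (i), with $\mathfrak m=\Pi$, $r=\sigma^{-1/2}$ and $r'=\sigma'^{-1/2}$, gives $\int h\,d\Pi\le A_0$. Since $1+\log h<h$ unless $h=1$, the claim follows. ∎

**Lemma A.3.** *For any points $x_k$ and weights $r_k\ge0$, the matrix $(r_kr_l\kappa(x_k-x_l))$ lies in $\mathcal{CP}$. For distinct points, $G=(\kappa(x_k-x_l))$ lies in its interior.*

*Proof.* With $v_k(z)=r_ke^{-2\|z-x_k\|^2}$,
$$r_kr_l\,\kappa(x_k-x_l)=(4/\pi)^{d/2}\int v_k(z)v_l(z)\,dz.\tag{A.2}$$
This proves the first claim. The second follows the standard interior criterion [16]. Take all $r_k=1$. If $G$ were on the boundary, some copositive $S\ne0$ would satisfy $\langle S,G\rangle=0$. Then $v(z)^\top Sv(z)=0$ for all $z$, and (A.1) gives $Sv(z)=0$. Hence $SG=0$. But $G$ is nonsingular, because Gaussians with distinct centers are linearly independent. ∎

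### A.2 Proof of Theorem 4.1 (i)

Let $q=(4\rho)^{-1/3}=e^{-s_0^2}$ and $h(u)=q(1-1/p)+q^{1-p}u^p/p$. The hypothesis reads $q^{-p}<2-p/2$, and it implies $p<2$.

**Step 1: A scalar inequality.** We claim that, for $s,t\ge0$,
$$\tfrac12h(e^{-s^2})+\tfrac12h(e^{-t^2})-\rho e^{-(s+t)^2}\le\tfrac34q,\tag{A.3}$$
with equality only at $s=t=s_0$.

Put $\xi=e^{-(s+t)^2}$ and $y=e^{pst}\in[1,\xi^{-p/4}]$. The Cauchy–Schwarz inequality for power series gives $(e^{ps^2}-1)(e^{pt^2}-1)\ge(y-1)^2$. Therefore
$$e^{-ps^2}+e^{-pt^2}=1+\xi^py^2\{1-(e^{ps^2}-1)(e^{pt^2}-1)\}\le1+\xi^p(2y^3-y^4).$$
The polynomial $2y^3-y^4$ increases on $[1,3/2]$ to its maximum $27/16$. Let $\xi_0=(2/3)^{4/p}$.

If $\xi\ge\xi_0$, the right side is at most $2\xi^{p/4}$, with equality only for $s=t$. With $z=\xi^{1/4}$, the left side of (A.3) is then at most $h(z)-\rho z^4$. This function has derivative $(z/q)^{p-1}-(z/q)^3$, so its unique maximum is $3q/4$, at $z=q$.

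If $\xi<\xi_0$, the left side of (A.3) is at most
$$q\Big(1-\frac1p\Big)+\frac{q^{1-p}}p\Big(\frac12+\frac{27}{32}\xi^p\Big)-\rho\xi.$$
This is convex in $\xi$. At $\xi_0$, it equals $h(\xi_0^{1/4})-\rho\xi_0\le3q/4$. At $0$, it is strictly below $3q/4$ by the hypothesis. This proves the claim.

**Step 2: Passing to measures.** Since $u\le h(u)$, every $Y\ge0$ satisfies $\|Y\|_{L^p}\le h(\|Y\|_{L^p})=\mathbb Eh(Y)$. Draw $X,X',X''$ independently from $P,P',P''$. Lemma A.1 (ii), the triangle inequality and (A.3) give (3).

Equality requires $\|X-X'\|=s_0$ and $X'=(X+X'')/2$ almost surely. By independence, all three variables are then constant.

**Step 3: Summing over triples.** Write $A_{kl}=A_\varepsilon(P_k,P_l)$. Then
$$F_\varepsilon=\sum_{k=1}^{K-2}\Big\{\tfrac12A_{k,k+1}+\tfrac12A_{k+1,k+2}-\rho A_{k,k+2}\Big\}+E_{\rm left}+E_{\rm right},\tag{A.4}$$
where $E_{\rm left}=A_{12}-\frac\rho2(A_{13}+A_{24})\in[-\rho,1]$ and $E_{\rm right}$ is its mirror image. Since $\Lambda_{\rm line}>1/2$, we obtain $F_\varepsilon\le(K-2)\Lambda_{\rm line}+2\le K\Lambda_{\rm line}+1$.

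Finally, $\gamma'\ge7\gamma$ means $p\le9/7$, and $2^{3/7}<1.35<2-9/14$. ∎

### A.3 Proof of Theorem 4.1 (ii)

Let $\rho=1/2$ and $K\ge11$. All constants below are independent of $K$ and $d$. Write $\Phi(x)$ for the score of point masses at $x=(x_1,\ldots,x_K)$, and let $s_k=\|x_{k+1}-x_k\|$. A straight chain with these gaps has score
$$f(s)=\sum_ka_ke^{-s_k^2}-\tfrac12\sum_kb_ke^{-(s_k+s_{k+1})^2}.$$
This function is continuous on the compact cube $[0,\infty]^{K-1}$. Moreover,
$$f(s)-\Phi(x)=\sum_kB_k(x),\qquad B_k\triangleq\tfrac12b_k\big\{\kappa(x_{k+2}-x_k)-e^{-(s_k+s_{k+1})^2}\big\}\ge0.$$
Hence $F^{\rm pt}=\max f$. Let $D(x)=F^{\rm pt}-\Phi(x)$. We show that randomizing the points independently costs more than the upper bound in Lemma A.1 (ii) can recover.

**Step 1: Locally optimal gaps are positive and finite.** For $j\in[K]$, let $I_j=\{k\in[K-1]:|k-j|\le60\}$. Let $\Delta_j(s)$ be the largest increase in $f$ obtainable by changing the gaps in $I_j$. We claim that $\Delta_j(s)=0$ implies $0<s_k<\infty$ for all $k\in I_j$.

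Suppose first that $k\in I_j$ has a neighboring gap $t\in(0,\infty)$. As a function of $u=s_k$, the score is a constant plus
$$a_ke^{-u^2}-\tfrac b2e^{-(u+t)^2}-\tfrac{b'}2e^{-(u+t')^2},$$
where $1\le b\le3/2$, $0\le b'\le3/2$ and $t'\in[0,\infty]$. Its derivative at $0$ is positive. For large $u$, it is at least $e^{-u^2}(\frac14-\frac34e^{-2ut})>0$, which exceeds its value at infinity. So $s_k\in(0,\infty)$, and this property propagates through $I_j$.

It remains to exclude the case where all gaps in $I_j$ lie in $\{0,\infty\}$. Every triple in (A.4) with both gaps in $I_j$ then scores at most $1/2$, whereas $\Lambda_{\rm line}>0.595$.

- If $I_j=[K-1]$, then $f\le K/2+1<K\Lambda_{\rm line}$, since $K\ge11$.
- Otherwise, $|I_j|\ge60$. Resetting these gaps to $s_0$ gains at least $59\cdot0.095>5$ on those triples. At most two other triples change, each losing at most $1$. Each end term loses at most $3/2$.

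Both cases contradict $\Delta_j=0$.

Up to reindexing, $\Delta_j$ is one of finitely many continuous functions of at most 123 gaps. By compactness, there is $c_0>0$ such that
$$\Delta_j(s)\le c_0\quad\Longrightarrow\quad c_0\le s_k\le1/c_0\ \text{ for all }k\in I_j.\tag{A.5}$$
In particular, $\Phi$ attains its maximum. Every maximizer has positive gaps and all $B_k=0$, so it is an ordered chain.

**Step 2: Localizing the deficit.** Omitting terms with invalid indices, define
$$D_j(x)=\Delta_j(s)+\sum_{|k-j|\le2}\big\{B_k(x)+\|\nabla_{x_k}\Phi(x)\|^2\big\}.$$
Windows whose centers are congruent modulo 122 share no term of $f$, so their gains add. Thus $\sum_j\Delta_j\le122D$.

The Hessian of $\Phi$ has operator norm at most an absolute constant $L$, since each point interacts with at most four others. A gradient step gives $\|\nabla\Phi\|^2\le2LD$. Together with $\sum_kB_k\le D$, these bounds yield
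$$\sum_jD_j(x)\le C_1D(x).\tag{A.6}$$

**Step 3: Each point is pinned by its neighbors.** We claim that there is $c_1>0$ such that, whenever $x$ and $x'$ differ only at index $j$,
$$D_j(x)+D_j(x')\ge c_1\min(1,\|x_j-x_j'\|^2).\tag{A.7}$$
Suppose instead that the ratio of the left side to this minimum tends to zero along a sequence, in which $K$, $d$ and $j$ may vary. We treat $j\le K-2$. The other case uses $j-1,j-2$ in the same way.

Put $u=x_{j+1}-x_j$, $u'=x_{j+1}-x'_j$ and $e=x_{j+2}-x_{j+1}$, and regard these vectors as elements of $\mathbb R^3$. By (A.5), they converge along a subsequence. Since $B_j\to0$ for both configurations, their limits are $s\hat e$, $s'\hat e$ and $t\hat e$, with $s,s',t>0$ and a unit vector $\hat e$.

Let $\mathbf g(u)=u\kappa(u)$. Subtracting the gradients of the two configurations at indices $j+1$ and $j+2$ gives
$$\|\mathbf g(u)-\mathbf g(u')\|+\|\mathbf g(u+e)-\mathbf g(u'+e)\|=o(\|u-u'\|).\tag{A.8}$$
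In the limit, $g(s)=g(s')$ and $g(s+t)=g(s'+t)$. The ratio $g(s+t)/g(s)=(1+t/s)e^{-2st-t^2}$ is strictly decreasing in $s$, so $s=s'$.

Dividing (A.8) by $\|u-u'\|$ now produces a unit vector annihilated by the Jacobians of $\mathbf g$ at both $s\hat e$ and $(s+t)\hat e$. The Jacobian at $s\hat e$ acts as $e^{-s^2}$ on $\hat e^\perp$ and as $g'(s)$ on $\hat e$. Hence $g'(s)=g'(s+t)=0$. This is impossible, because $g'$ has only one positive zero.

**Step 4: Excluding nondegenerate distributions.** Draw $X_k\sim P_k$ independently. Put $Y_k=\kappa(X_{k+1}-X_k)$ and $\bar D_j=\mathbb ED_j(X)$. The function $\kappa$ is 1-Lipschitz with values in $[0,1]$. The Efron–Stein inequality and (A.7) therefore give
$$\operatorname{Var}Y_k\le(\bar D_k+\bar D_{k+1})/c_1.$$
If $\bar D_k\le c_0/2$, then Markov's inequality and (A.5) give $\mathbb EY_k\ge\frac12e^{-1/c_0^2}$. Otherwise, $\operatorname{Var}Y_k/\mathbb EY_k\le1\le2\bar D_k/c_0$. By (A.6), it follows that
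$$\sum_ka_k\frac{\operatorname{Var}Y_k}{\mathbb EY_k}\le C_2\,\mathbb ED(X).$$

For $\varepsilon\ge1/2$, interpolation between $L^1$ and $L^2$ gives
$$\|Y\|_{L^{1/\varepsilon}}\le\mathbb EY\Big\{1+\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\Big\}^{1-\varepsilon}\le\mathbb EY+(1-\varepsilon)\frac{\operatorname{Var}Y}{\mathbb EY}.$$
Combining these estimates with Lemma A.1 (ii),
$$F_\varepsilon(\mathbf P)\le F^{\rm pt}-\{1-(1-\varepsilon)C_2\}\,\mathbb ED(X).$$
Take $\mathscr C=2+2C_2$. For $\gamma'\ge\mathscr C\gamma$, we have $\varepsilon\ge1/2$, and the factor in braces is positive. Hence $F^*_\varepsilon=F^{\rm pt}$, and any maximizer has $D(X)=0$ almost surely. By (A.6) and (A.7), each $X_j$ is constant. Step 1 completes the proof. ∎

### A.4 Proof of Theorem 4.3 (i) and (ii)

**Step 1: Gluing the plans.** Fix a configuration. Let $\Pi^{(k)}$ be an optimal plan between $P_k$ and $P_{k+1}$, with marginal densities $\sigma_k,\sigma_k'$. Let $(X_k)$ be the Markov chain started from $P_1$ whose $k$-th transition is the conditional law of $y$ given $x$ under $\Pi^{(k)}$. Define
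$$r_1=1,\qquad r_{k+1}=r_k\sqrt{\sigma_k(X_k)/\sigma'_k(X_{k+1})}.$$

Suppose that $(r_k,X_k)$ lifts $P_k$. By the Markov property, the law of $(X_k,X_{k+1})$ weighted by $r_k^2$ is $\Pi^{(k)}/\sigma_k$. Weighted by $r_{k+1}^2$, it is $\Pi^{(k)}/\sigma'_k$, so $(r_{k+1},X_{k+1})$ lifts $P_{k+1}$. Weighted by $r_kr_{k+1}\kappa(X_k-X_{k+1})$, it is $\Pi^{(k)}$ itself, by Lemma A.2 (ii).

**Step 2: The reduction.** Put $G_{kl}=\mathbb E\{r_kr_l\kappa(X_k-X_l)\}$. By Lemma A.3, $G\in\mathcal{CP}$. By Step 1 and Lemmas A.1 (i) and A.2 (i),
$$G_{kk}=1,\qquad G_{k,k+1}=A_0(P_k,P_{k+1}),\qquad G_{k,k+2}\le A_0(P_k,P_{k+2}).$$
Hence $F_0(\mathbf P)\le\langle W,G\rangle$.

Conversely, a feasible matrix $\sum_iv^{(i)}v^{(i)\top}$ defines the code $\mu_k(i)=(v_k^{(i)})^2$. By Lemma A.1 (iii), its limiting affinities are exactly the entries of that matrix. The feasible set is compact, so (i) follows.

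**Step 3: A dual certificate.** By Lemma A.3, the program is strictly feasible. Conic duality provides $y\in\mathbb R^K$ such that
$$S\triangleq\operatorname{Diag}(y)-W\ \text{ is copositive},\qquad\sum_ky_k=F_0^*.\tag{A.9}$$
No $y$ making this matrix copositive has a smaller sum.

For $r\ge0$ and $s\in[0,\infty]^{K-1}$, define the continuous functions
$$\mathcal E(r,s)=\sum_ky_kr_k^2-\sum_ka_kr_kr_{k+1}e^{-s_k^2}+\rho\sum_kb_kr_kr_{k+2}e^{-(s_k+s_{k+1})^2},$$
$$\mathcal T(r,s)=\sum_kr_kr_{k+1}s_k^2e^{-s_k^2}.$$
Infinite gaps split the indices into blocks. Place each block on the real line with the given gaps. By (A.2), it contributes a positive multiple of $\int v(z)^\top Sv(z)\,dz$ to $\mathcal E$, where $v(z)$ is set to zero outside the block. Thus $\mathcal E\ge0$.

**Step 4: If $\mathcal E=0$, then $\mathcal T=0$.** Suppose that $\mathcal E=0$, $r_kr_{k+1}>0$ and $0<s_k<\infty$. In the block containing $k$, (A.1) gives $\sum_jS_{ij}v_j(z)=0$ for all $z$ and all $i\in\operatorname{supp}v$. The Gaussian centers with $j\le k$ differ from those with $j>k$. By linear independence, the two corresponding partial sums vanish separately.

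For $i=k+1$, the sum over $j\le k$ is $\frac12(\rho b_{k-1}v_{k-1}-a_kv_k)$. Its vanishing forces $k\ge2$ and $v_{k-1}>0$. We may therefore take $i=k-1$. The sum over $j>k$ is then $\frac12\rho b_{k-1}v_{k+1}>0$, a contradiction.

**Step 5: Vanishing transport.** By compactness and homogeneity in $r$, for each $\eta>0$ there is $C_\eta$ with $\mathcal T\le\eta\|r\|^2+C_\eta\mathcal E$. Apply this to the glued chain, with $s_k=\|X_{k+1}-X_k\|$. The triangle inequality gives $\mathbb E\mathcal E\le\langle S,G\rangle\le F_0^*-F_0(\mathbf P)$. Therefore
$$\sum_k\int\|x-y\|^2d\Pi^{(k)}=\mathbb E\mathcal T\le\eta K+C_\eta\{F_0^*-F_0(\mathbf P)\},$$
which proves (ii). ∎

### A.5 Proof of Proposition 4.4

By Lemma A.3, every symmetric matrix with unit diagonal sufficiently close to $(\kappa(x_k-x_l))$ is completely positive. One of these matrices has a strictly smaller value of $\Psi$. By Step 2 of Section A.4, it is a limit of affinity matrices of configurations. Continuity of $\Psi$ completes the proof. ∎

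### A.6 Proof of Theorem 4.5

Write the left side of (4) as $\langle v,Mv\rangle$ with $M$ symmetric, and abbreviate $\Lambda=\Lambda_{\rm code}$.

**Step 1: The angles.** Consider the Blaschke product $\Theta(z)=z^{n+2}(z+\theta)/(1+\theta z)$. The equation $\Theta=-1$ has $n+3$ simple roots, all on the unit circle. We call them *nodes*. They are the zeros of
$$U(z)=1+\theta z+\theta z^{n+2}+z^{n+3},$$
and their arguments are the zeros of the trigonometric function in the theorem. On $[0,\pi)$,
$$\arg\Theta(e^{i\phi})=(n+2)\phi+2\arctan\Big(\frac{1-\theta}{1+\theta}\tan\frac\phi2\Big).$$
This increasing function equals $\pi$ at $\alpha$ and $3\pi$ at $\beta$. Hence $\alpha\le\pi/(n+2)$ and $\beta\le3\pi/(n+2)$.

As $\theta$ goes from $0$ to $1$, the pair $(\alpha,\beta)$ moves continuously from $(\pi,3\pi)/(n+3)$ toward $(\pi,3\pi)/(n+2)$. Since $\cos(\pi/m)+\cos(3\pi/m)=1/(2\rho_m)$, the required $\theta$ exists. It is positive unless $\rho=\rho_{n+3}$. The Fourier symbol of $\Lambda I-M$ is
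$$\chi(\phi)=\Lambda-\cos\phi+\rho\cos2\phi=2\rho(\cos\phi-\cos\alpha)(\cos\phi-\cos\beta).\tag{A.10}$$

**Step 2: Short supports.** We use a Szegő quadrature rule [17]. Comparing poles, and values at $0$ and $\infty$, gives
$$\frac{1-\Theta(z)}{1+\Theta(z)}=\sum_{\text{nodes }\zeta}\omega_\zeta\frac{\zeta+z}{\zeta-z},\qquad\omega_\zeta=\frac1{|\Theta'(\zeta)|}>0.$$
The left side is $1+O(z^{n+2})$. Thus $\sum\omega_\zeta=1$ and $\sum\omega_\zeta\zeta^l=0$ for $1\le|l|\le n+1$.

Let $v$ be supported in $\{0,\ldots,n-1\}$, and put $V(z)=\sum v_jz^j$. The trigonometric polynomial $\chi|V|^2$ has degree at most $n+1$, so
$$\langle v,(\Lambda I-M)v\rangle=\sum_\zeta\omega_\zeta\,\chi(\arg\zeta)\,|V(\zeta)|^2\ge0.$$
The inequality holds because $\chi$ is negative only for $\alpha<|\phi|<\beta$, where there is no node. Equality requires $V$ to vanish at the $n-1$ nodes other than $e^{\pm i\alpha},e^{\pm i\beta}$. This determines $v$ up to scaling.

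**Step 3: The extremizer is positive.** Define the palindromic sequence $w$ by
$$\sum_{j=0}^{n-1}w_jz^j=\frac{U(z)}{(1-2z\cos\alpha+z^2)(1-2z\cos\beta+z^2)}.$$
Its positivity is an instance of a theorem in [18], but can be checked directly. Expanding the denominator gives $w_j=u_j+\theta u_{j-1}$, where $u_{-1}=0$ and
$$u_j=\frac1{2(\cos\alpha-\cos\beta)}\Big\{\frac{\sin l\alpha}{\sin\alpha}-\frac{\sin l\beta}{\sin\beta}\Big\},\qquad l=j+2.$$
For $0\le j\le(n-1)/2$, we have $l\alpha<\pi$ and $l\beta<2\pi$. The function $\sin(l\phi)/\sin\phi$ is positive and strictly decreasing on $(0,\pi/l)$, and nonpositive on $[\pi/l,2\pi/l)$. Hence $u_j>0$ in this range. By symmetry, all $w_j$ are positive.

By (A.10), the sequence $(\Lambda I-M)w$ equals $\frac\rho2(1,\theta,0,\ldots,0,\theta,1)$ on $\{-2,\ldots,n+1\}$ and vanishes elsewhere. Thus $Mw\le\Lambda w$ entrywise, and $w$ attains equality in (4).

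**Step 4: Long supports.** Let $\lambda$ be the maximum of $\langle v,Mv\rangle/\|v\|^2$ over nonnegative sequences supported in a given finite interval. Splitting a sequence at a zero removes only nonpositive terms. Some maximizer $v$ therefore has interval support, and $Mv=\lambda v$ on that support.

If the support has at most $n$ sites, Step 2 gives $\lambda\le\Lambda$. Otherwise, translate $w$ into it. Then
$$\lambda\langle w,v\rangle=\langle Mw,v\rangle\le\Lambda\langle w,v\rangle,$$
with strict inequality if $\theta>0$. This proves (i), including uniqueness.

**Step 5: The optimal score.** For $v\ge0$, we have $v^\top Wv\le\langle v,Mv\rangle+\frac12(v_1v_2+v_{K-1}v_K)$. Theorem 4.3 (i) and (4) give $F_0^*\le K\Lambda+1$.

For the lower bound, normalize $\|w\|=1$, put $w_n=w_{n+1}=0$, and set $\mu_k(i)=w^2_{(k-i)\bmod(n+2)}$. The affinities at distances one and two are $\sum_jw_jw_{j+1}$ and $\sum_jw_jw_{j+2}$. The score is therefore $K\Lambda$. ∎

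For $\rho=1/2$, we have $\rho_7<1/2<\rho_6$, so $n=4$. The vector $(1,1+\sqrt2,1+\sqrt2,1)$ is an eigenvector of the $4\times4$ section of $M$, with eigenvalue $(1+\sqrt2)/4$. Two positive eigenvectors cannot be orthogonal, so this eigenvalue is $\Lambda$.

### A.7 Proof of Theorem 4.3 (iii)

Choose $\phi$ with $\cos\phi=1/(4\rho)$, and let $\Lambda'=\cos\phi-\rho\cos2\phi$. Since $\cos\phi$ is the midpoint of $\cos\alpha$ and $\cos\beta$, (A.10) gives $\Lambda'>\Lambda_{\rm code}$.

**Step 1: Optimal factors have bounded length.** Write an optimal matrix as $G=\sum_iv^{(i)}v^{(i)\top}$. Splitting factors at their zeros preserves the diagonal and does not lower the objective. We may thus assume that each factor has interval support. With $S$ from (A.9), every factor satisfies $v^{(i)\top}Sv^{(i)}=0$.

Let $J\subset\{3,\ldots,K-2\}$ be an interval of $L\ge2$ sites inside one of these supports. By (A.1), $S$ is positive semidefinite on $J$. Testing it with $(\cos k\phi)_{k\in J}$ and $(\sin k\phi)_{k\in J}$, and adding, gives
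$$\sum_{k\in J}y_k\ge(L-1)\cos\phi-\rho(L-2)\cos2\phi\ge(L-2)\Lambda'.$$

Now replace $y_k$ by $\Lambda_{\rm code}$ on $J$, and add $1/2$ at each of the four endpoints of the two edges leaving $J$. The resulting matrix is still copositive. Indeed, (4) handles the terms inside $J$, copositivity of $S$ handles those outside, and $v_kv_{k+1}\le\frac12(v_k^2+v_{k+1}^2)$ handles the two edges. The remaining cross terms are nonnegative.

Minimality of $\sum_ky_k$ now gives $\sum_{k\in J}y_k\le L\Lambda_{\rm code}+2$. Hence $L\le(2+2\Lambda')/(\Lambda'-\Lambda_{\rm code})$, and every factor has length at most some integer $L_0(\rho)$.

**Step 2: Reusing letters.** Group the factors by the left endpoint $k$ of their support. By Carathéodory's theorem for cones, each group can be replaced by at most $L_0^2$ nonnegative factors supported in $[k,k+L_0-1]$. Number the factors within each group.

Add together those factors that have the same number and the same value of $k$ modulo $L_0+2$. Their supports are separated by at least two zeros, so the entries $G_{kl}$ with $|k-l|\le2$ do not change. We obtain an optimal matrix with at most $L_0^2(L_0+2)$ factors, and hence a code with that many letters. ∎

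### A.8 Proof of Proposition 4.6

By Theorem 4.1 (i), $F^{\rm pt}\le K\Lambda_{\rm line}+1$, and $\Lambda_{\rm line}<0.5953$.

(i) In the code (5), $c\bar c=1/8$. By Lemma A.1 (iii), adjacent affinities alternate between $2\cdot8^{-(1+\varepsilon)/2}$ and $c^{1+\varepsilon}$. All second-neighbor affinities equal $8^{-(1+\varepsilon)/2}$. Averaging over the code and its shift by one bin, one of them scores at least
$$\tfrac K2\big\{c^{1+\varepsilon}+8^{-(1+\varepsilon)/2}\big\}.$$
This decreases in $\varepsilon$ and exceeds $0.5955K$ at $\varepsilon=1/31$, which corresponds to $\gamma'=\gamma/15$. A sufficiently large dilation gives the required configuration.

(ii) Work in a plane of $\mathbb R^d$. Take two copies of $\mathcal N((r,0),\operatorname{diag}(1/2,1))$, rotated about the origin by $\pm\psi$, and put $\varsigma=\sin^2\psi$. Their means differ by $(0,2r\sin\psi)$, and their average covariance is $\frac12\operatorname{diag}(1+\varsigma,2-\varsigma)$. The Gaussian formula for the Bhattacharyya coefficient gives
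$$\mathrm{BC}=\Big\{1+\frac{\varsigma(1-\varsigma)}2\Big\}^{-1/2}\exp\Big(-\frac{r^2\varsigma}{2-\varsigma}\Big).\tag{A.11}$$
By Lemma A.1 (iii) and (iv), it suffices to beat $F^{\rm pt}$ with $\mathrm{BC}$ in place of $A_\varepsilon$.

Let $x_1<\cdots<x_K$ be an optimal ordered chain, which exists by Step 1 of Section A.3. Take $r^2=2/\eta^2$ and rotate the $k$-th Gaussian by $2\eta x_k$. For two bins at original distance $u$, (A.11) gives
$$-\log\mathrm{BC}=u^2+\eta^2\big(u^2/4+u^4/6\big)+O(\eta^4).$$
Put $T_k=\frac12b_kg(s_k+s_{k+1})>0$ for $k\in[K-2]$, and $T_0=T_{K-1}=0$. Stationarity of $f$ reads $a_kg(s_k)=T_{k-1}+T_k$. The new score is therefore
$$F^{\rm pt}+\eta^2\Big(\frac{\Sigma_1}4+\frac{\Sigma_3}6\Big)+O(\eta^4),\qquad\Sigma_m=\sum_{k=1}^{K-2}T_k\big\{(s_k+s_{k+1})^m-s_k^m-s_{k+1}^m\big\}.$$
Since $\Sigma_1=0$ and $\Sigma_3>0$, it exceeds $F^{\rm pt}$ for small $\eta$.

(iii) Take $r=5/2$ and rotate successive Gaussians by $\pi/6$. By (A.11), the score per bin, computed with $\mathrm{BC}$, is
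$$\sqrt{\tfrac{32}{33}}\exp\Big(-\tfrac{25}{4}\cdot\tfrac{2-\sqrt3}{6+\sqrt3}\Big)-\tfrac12\sqrt{\tfrac{32}{35}}\,e^{-25/28}>0.597.$$
Only two distinct affinities enter the score, so the approximations in Lemma A.1 are uniform in $K$. ∎

## Appendix B: Discussion: Limitations and Future Work

**Theoretical Limitations.** We analyze global optima of the regularizer with free features. The supervised losses, weight decay and training dynamics of GRAIN are not modeled, so our results do not contradict its empirical performance. At $\rho=1/2$, the line has the optimal score per bin for $\gamma'/\gamma\ge7$ and does not for $\gamma'/\gamma\le1/15$. We have not resolved the intermediate range or shown that there is a single threshold. The constant $\mathscr C$ comes from compactness and is not explicit. Under the Gaussian approximation with small entropy, we rule out point masses but do not identify the optimum.

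**Future Work.** The proof of Theorem 4.3 (i) applies whenever the attracting pairs form a forest, with arbitrary repelling pairs. The reduction can fail on cycles. For example, take $P_k=\frac12(\delta_{u_k}+\delta_{-u_k})$ with $u_k=\eta(\cos\frac{k\pi}4,\sin\frac{k\pi}4)$. For small $\eta>0$,
$$A_{12}+A_{23}+A_{34}+A_{41}-A_{13}-A_{24}=4e^{-(2-\sqrt2)\eta^2}-2e^{-2\eta^2}>2,$$
whereas every positive semidefinite matrix with unit diagonal gives at most $2$. For $R\ge2$, the attracting pairs of GRAIN contain cycles. Proposition 4.4 still excludes ordered chains at zero entropy, but whether the optimum then uses transport remains open.
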